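\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}

\newcommand{\R}{{\mathbf R}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\N}{{\mathbf N}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Pro}{{\mathbf P}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\car}{{\mathbf 1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ent}{{\mathsf h}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Wasserstein distance between planar point processes}
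\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a necessary and sufficient condition for two stationary point
processes in the plane to be at finite quadratic Wasserstein distance
per unit area: their intensities agree and their structure factors
satisfy $\int_{|k|<1}(\sqrt{S_\mu}-\sqrt{S_\nu})^2|k|^{-2}\dd k<\infty$.
The processes are assumed to have bounded structure factors and to
satisfy a fourth moment bound and a quantitative central limit
theorem. We verify these assumptions, with no rate of decay of
correlations, for all stationary determinantal processes with a
continuous Hermitian kernel and all Poisson cluster processes whose
cluster size has four moments. We also verify them for weakly dependent
functions of independent variables. When the intensities agree and the
structure factors are continuous at the origin, we find the exact
coefficient of the logarithmic growth of the cost in a large window.
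\end{abstract}
\maketitle

\section{Introduction}

A configuration of points can be turned into another one by moving its
points, at a cost equal to the sum of the squared displacements.
Minimizing the expected cost over all couplings of two point processes
gives the Wasserstein distance studied by Decreusefond \cite{Dec}. For
finite processes, he determined when this distance is finite, the main
constraint being that the numbers of points have the same law. For
infinite processes, he left open the problem of finding conditions for
finiteness. In the stationary case the cost has to be normalized: a
matching of finite total cost hardly moves the distant points, so that
it can only join a stationary law to itself. The appropriate quantity
is the cost per unit area, whose metric theory is due to Erbar,
Huesmann, Jalowy and M\"uller \cite{EHJM}. The problem is then to decide
when one stationary process can be obtained from another by a
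stationary displacement of its points with finite mean square.

The plane is the critical dimension. In dimension three or more, any two
processes with the same intensity and integrable correlations can be
matched at finite cost \cite{LY}. In the plane, the cost per point of
matching independent samples diverges logarithmically \cite{AKT}, with a
constant predicted in \cite{CLPS} and established in \cite{AST}, and a
stationary matching of two independent Poisson processes has infinite
mean length \cite{HPPS}. The known finiteness criteria concern the
distance to a lattice, or equivalently to the Lebesgue measure. A planar
process at finite distance from a lattice is hyperuniform \cite{DFHL};
see \cite{LK} for the persistence of fluctuations under more general
transports. Conversely, a hyperuniform process is at finite distance
from a lattice under a mild additional condition, such as finite Coulomb
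energy \cite{LY,BDG,HL}. These results use the smallness of the
fluctuations. When neither process is hyperuniform, the fluctuations of
the one must instead be made to cancel those of the other, at all scales
at once. We know of no earlier criterion in that situation.

We obtain such a criterion for the processes which satisfy
Hypothesis~\ref{hyp} below. It asks for a bounded structure factor $S$,
a fourth moment bound, and a central limit theorem, with a logarithmic
rate, for the numbers of points in large squares. Two such processes
$\mu$ and $\nu$ are at finite distance if and only if they have the same
intensity $\lambda$ and
\begin{equation}\label{eq:crit}
\int_{|k|<1}\frac{\bigl(\sqrt{S_\mu(k)}-\sqrt{S_\nu(k)}\bigr)^2}{|k|^2}
\dd k<\infty
\end{equation}
(Theorem~\ref{thm:main}). Under a Dini condition on the structure
factors, this says that the intensity and the asymptotic variance
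$\sigma^2=S(0)$ form a complete set of invariants. If the intensities
agree and the structure factors are continuous at the origin, the least
mean square displacement in a window of side $L$ is
\begin{equation*}
\frac{(\sigma_\mu-\sigma_\nu)^2}{2\pi\lambda^2}\,\log L+o(\log L)
\end{equation*}
(Theorem~\ref{thm:rate}). The constant of \cite{AST} for a sample
against the uniform measure corresponds to $\sigma_\mu^2=\lambda$ and
$\sigma_\nu=0$. Hypothesis~\ref{hyp} holds for every stationary
determinantal process with a continuous Hermitian kernel, and for every
Poisson cluster process whose cluster size has a fourth moment, however
slowly their correlations decay. In this generality the asymptotic
variance does not decide finiteness, and \eqref{eq:crit} is needed. The
hypothesis also holds for weakly dependent functions of independent
variables, such as the Mat\'ern hard-core processes.

The main step is to couple a point process with the Gaussian field of
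the same covariance, at bounded $H^{-1}$ cost per unit area. A central
limit theorem provides a different coupling at each scale. We merge
these couplings by adding a little noise, which converts Wasserstein
bounds into entropy bounds; the latter survive conditioning on the
coarser scales. The construction from coarse to fine scales goes back to
\cite{KMT}, and the use of conditional transport inequalities to
\cite{Mar,Tal}. For independent samples, a Gaussian coupling is also
used in \cite{AGGT}. The replacement of the transport cost by an
$H^{-1}$ norm follows \cite{CLPS,AST}, and the optimal coupling of
Gaussian processes through the square roots of their spectral densities
comes from \cite{GNS}.

Section~\ref{sec:prel} contains the hypothesis and the classical
inequalities that we need. In Section~\ref{sec:wass}, we define the
costs and compare them with a Sobolev norm. The Gaussian coupling is
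built in Section~\ref{sec:gauss}, and the two main theorems are proved
in Section~\ref{sec:main}. Section~\ref{sec:ex} verifies the hypothesis
for the three families above.

\section{Preliminaries}\label{sec:prel}

Let $\Gamma$ be the space of locally finite counting measures on $\R^2$,
with the vague topology. We write $\eta(g)=\int g\dd\eta$, and $|Q|$ for
the area of $Q$. The letter $C$ denotes constants which may depend on
the laws under study, but not on the size of a window or of a square.
The usual quadratic Wasserstein distance on a Euclidean space is $W_2$,
relative entropy is $H(\cdot\,|\,\cdot)$ and differential entropy is
$\ent$. Applied to random vectors, these symbols refer to their laws.

Let $\mu$ be a translation invariant probability measure on $\Gamma$,
with intensity $\lambda\in(0,\infty)$, and let $\eta$ have law $\mu$. An
even function $S_\mu\ge0$ is the \emph{structure factor} of $\mu$ if
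\begin{equation*}
\Var\eta(g)=\frac1{(2\pi)^2}\int|\widehat g(k)|^2S_\mu(k)\dd k,
\qquad \widehat g(k)=\int e^{-ik\cdot x}g(x)\dd x,
\end{equation*}
for all bounded measurable $g$ with compact support. With this
normalization, a Poisson process has $S_\mu=\lambda$. For $R\ge1$ and
$i\in\Z^2$, set
\begin{equation*}
Q_i=Ri+[0,R)^2,\qquad N_i=\eta(Q_i),\qquad V_i=\frac{N_i-\lambda R^2}{R}.
\end{equation*}
For a finite nonempty set $I\subset\Z^2$, let $V_I=(V_i)_{i\in I}$ and
let $V_I^{\mathrm g}$ be a centered Gaussian vector with the same
covariance. The error per square in the central limit theorem is
\begin{equation*}
\delta_\mu(R)=\sup_I\ (\operatorname{Card}I)^{-1/2}\,
W_2(V_I,V_I^{\mathrm g}).
\end{equation*}

\begin{hyp}\label{hyp}
The law $\mu$ is translation invariant, has intensity
$\lambda\in(0,\infty)$, and satisfies:
\begin{enumerate}[i)]
\item $\mu$ has a bounded structure factor;
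\item $\E|N_0-\lambda R^2|^4\le CR^4$ for all $R\ge1$;
\item $\delta_\mu(R)=O\bigl((\log R)^{-3}\bigr)$ as $R\to\infty$.
\end{enumerate}
\end{hyp}

This hypothesis is stable under independent superposition. By i), the
covariance matrix of $V_I$ is at most $\|S_\mu\|_\infty\Id$, so that
$\delta_\mu$ is bounded.

We now recall four inequalities. If $\gamma$ is a standard Gaussian
measure and $\theta$ a probability measure with a smooth positive
density, the inequalities of Talagrand \cite{Tal} and Gross \cite{Gro}
read
\begin{equation}\label{eq:tal}
W_2^2(\theta,\gamma)\le2H(\theta\,|\,\gamma)\le
\int\Bigl|\nabla\log\frac{\dd\theta}{\dd\gamma}\Bigr|^2\dd\theta.
\end{equation}
If $G$ is a centered Gaussian vector with covariance at least $a^2\Id$,
independent of $U$ and $U'$, the joint convexity of relative entropy
gives
\begin{equation}\label{eq:smooth}
H(U+G\,|\,U'+G)\le\frac{W_2^2(U,U')}{2a^2}.
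\end{equation}
Let $\Lambda=[0,L)^2$ with $L\ge2$. For $u\in L^2(\Lambda)$, set
\begin{equation*}
\|u\|_*=\sup\Bigl\{\int_\Lambda uf:\ f\in H^1(\Lambda),\
\int_\Lambda f=0,\ \int_\Lambda|\nabla f|^2\le1\Bigr\}.
\end{equation*}
This seminorm vanishes on constants. For random $u$, we write
$\nn{u}=(\E\|u\|_*^2)^{1/2}$. If $\rho$ and $\rho'$ are densities on
$\Lambda$ with the same mass and with values in
$[1-\varepsilon,1+\varepsilon]$, then \cite[Section 5.5.2]{San}
\begin{equation}\label{eq:loeper}
(1+\varepsilon)^{-1/2}\|\rho-\rho'\|_*\le W_2(\rho,\rho')\le
(1-\varepsilon)^{-1/2}\|\rho-\rho'\|_*.
\end{equation}
Lastly, let $F$ be a smooth function with compact support in $\R^2$, and
let $M$ be the Hardy--Littlewood maximal function of $|\nabla F|$. Then
$\|M\|_{L^2}\le C\|\nabla F\|_{L^2}$ and, for all $x$ and $y$,
\begin{equation}\label{eq:max}
\begin{split}
|F(x)-F(y)|&\le C|x-y|\bigl(M(x)+M(y)\bigr),\\
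|F(x)|&\le C\diam(\supp F)\,M(x).
\end{split}
\end{equation}
See \cite{Haj} for the first bound. The second follows from
$|F(x)|\le\int|\nabla F(y)|\,|x-y|^{-1}\dd y$.

We shall use the dyadic subdivision of $\Lambda$. Choose $J$ such that
$R_0=2^{-J}L\in[1,2)$. For $0\le j\le J$, let $\D_j$ be the partition of
$\Lambda$ into $n_j=(L/R_j)^2$ squares of side $R_j=2^jR_0$. Let $P_j$
be the orthogonal projection of $L^2(\Lambda)$ on the functions which
are constant on these squares. Set $P_{J+1}=0$ and $\Pi_j=P_j-P_{j+1}$.
The Poincar\'e inequality, on the squares of $\D_{j+1}$ if $j<J$ and on
$\Lambda$ if $j=J$, shows that
\begin{equation}\label{eq:poinc}
P_{j+1}u=0\quad\Longrightarrow\quad\|u\|_*\le CR_j\|u\|_{L^2}.
\end{equation}
The fluctuation of $\eta$ in $\Lambda$ is the function
\begin{equation*}
X_\eta=\sum_{Q\in\D_0}\Bigl(\frac{\eta(Q)}{|Q|}-\lambda\Bigr)\car_Q.
\end{equation*}
In the orthonormal basis $(\car_Q/R_j)_{Q\in\D_j}$, the coordinates of
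$P_jX_\eta$ are the variables $V_i$ at scale $R_j$.

\section{Wasserstein distance}\label{sec:wass}

\begin{defn}
A stationary matching of $\mu$ and $\nu$ is a random counting measure
$\beta$ on $\R^2\times\R^2$, whose law is invariant under the
translations $(x,y)\mapsto(x+u,y+u)$ and whose marginals $\eta$ and
$\omega$ have laws $\mu$ and $\nu$. The cost per unit area is
\begin{equation*}
\T(\mu,\nu)=\inf_\beta\ \E\int_{[0,1)^2\times\R^2}|x-y|^2\dd\beta(x,y),
\end{equation*}
with $\inf\emptyset=\infty$. The Wasserstein distance is its square
root.
\end{defn}

The joint law of $(\eta,\omega)$ is thus part of the optimization. By
the mass transport principle, the expectation is unchanged if
$[0,1)^2\times\R^2$ is replaced by $\R^2\times[0,1)^2$. The same
principle shows that a stationary matching can exist only if the two
intensities agree.

In a window, the numbers of points need not have the same law, so we
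normalize as is usual in matching problems. Let $\eta_L$ be the
restriction of $\eta$ to $\Lambda$ divided by $\eta(\Lambda)$, or the
uniform probability on $\Lambda$ if $\eta(\Lambda)=0$.

\begin{defn}
The cost per point in the window of side $L$ is
\begin{equation*}
\T_L(\mu,\nu)=\inf\E\,W_2^2(\eta_L,\omega_L),
\end{equation*}
where the infimum runs over all couplings $(\eta,\omega)$ of $\mu$ and
$\nu$.
\end{defn}

In the rest of this section, $\mu$ and $\nu$ have the same intensity
$\lambda$ and satisfy parts i) and ii) of Hypothesis~\ref{hyp}.

\begin{lemma}\label{lem:limit}
If $\sup_L\T_L(\mu,\nu)$ is finite, then so is $\T(\mu,\nu)$.
\end{lemma}

\begin{proof}
Take a coupling with $\E W_2^2(\eta_L,\omega_L)\le C$, and let
$n=\min(\eta(\Lambda),\omega(\Lambda))$. If $n\ge1$, an optimal plan
multiplied by $n$ is a doubly substochastic matrix of total mass $n$. By
Birkhoff's theorem, it is a mixture of partial matchings with $n$ pairs.
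Hence one such matching $\beta_L$ has total cost at most
$nW_2^2(\eta_L,\omega_L)$; we take $\beta_L=0$ if $n=0$. We have
$W_2^2(\eta_L,\omega_L)\le2L^2$ and
\begin{equation*}
\E\bigl[\eta(\Lambda);\ \eta(\Lambda)>2\lambda L^2\bigr]\le
\frac{2\Var\eta(\Lambda)}{\lambda L^2}\le C.
\end{equation*}
Thus the expected cost of $\beta_L$ is at most $CL^2$. Moreover
$\E n\ge\lambda L^2-CL$.

Translate $(\eta,\omega,\beta_L)$ by $-u$, where $u$ is independent and
uniform in $\Lambda$. The first two components keep the laws $\mu$ and
$\nu$, and they dominate the marginals of the third. The triples are
therefore tight. A limit point $(\eta,\omega,\beta)$ as $L\to\infty$ is
stationary, the marginals of $\beta$ are dominated by $\eta$ and
$\omega$, and the cost of $\beta$ per unit area is finite by lower
semicontinuity.

Before the limit, the expected number of pairs in the compact set
$\{x\in[0,1]^2,\ |x-y|\le r\}$ is at least $\lambda-C/L-C/r^2$. These
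numbers are bounded by $\eta([0,1]^2)$, hence uniformly integrable. By
upper semicontinuity, the expected number of pairs of $\beta$ in this
set is at least $\lambda-C/r^2$. Letting $r\to\infty$, we see that the
first marginal of $\beta$ has intensity $\lambda$, and then so has the
second. The marginals are thus equal to $\eta$ and $\omega$.
\end{proof}

To apply \eqref{eq:loeper}, we spread the points on a random partition;
Whitney-type partitions serve a similar purpose in \cite{ST,BDG}. Fix
$\varepsilon\in(0,1/2]$. Call a dyadic square $Q$ \emph{good} if
$|\eta(Q)-\lambda|Q||\le\varepsilon\lambda|Q|/3$. Starting from
$\Lambda$, split a square whenever it is not in $\D_0$, it is good, and
its four children are good. The squares which remain are the
\emph{leaves}. Let $\ell_\eta(x)$ be the side of the leaf containing
$x$, and let $\tilde\eta$ be the function equal to $\eta(Q)/|Q|$ on each
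leaf $Q$. Let $\Omega_\eta$ be the event that $\Lambda$ is good. On this
event every leaf is good, so that $\tilde\eta\le2\lambda$. Outside it,
$\Lambda$ is the only leaf.

\begin{lemma}\label{lem:leaves}
We have $\Pro(\Omega_\eta^c)\le C_\varepsilon L^{-4}$, and
\begin{equation*}
\E\Bigl[\car_{\Omega_\eta}\int_\Lambda\ell_\eta^2\dd\eta\Bigr]\le
C_\varepsilon L^2,\qquad
\nn{X_\eta+\lambda-\tilde\eta}\le C_\varepsilon L.
\end{equation*}
\end{lemma}

\begin{proof}
By ii), a square of side $R$ fails to be good with probability at most
$C_\varepsilon R^{-4}$. This is the first claim. A leaf outside $\D_0$
is not good or has a child which is not good, so that
$\Pro(\ell_\eta(x)\ge R_j)\le C_\varepsilon R_j^{-4}$. Hence
$\E\ell_\eta(x)^2\le C_\varepsilon$. The second claim follows, because
$\int\ell_\eta^2\dd\eta\le2\lambda\int\ell_\eta^2\dd x$ on
$\Omega_\eta$. For the third one, write
\begin{equation*}
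X_\eta+\lambda-\tilde\eta=\sum_{j<J}u_j,\qquad
u_j=\car_{\{\ell_\eta>R_j\}}\,\Pi_jX_\eta.
\end{equation*}
The set $\{\ell_\eta>R_j\}$ is a union of squares of $\D_{j+1}$, so
$P_{j+1}u_j=0$. By ii), $\E|\Pi_jX_\eta(x)|^4\le CR_j^{-4}$. The
Cauchy--Schwarz inequality gives
$\E u_j(x)^2\le C_\varepsilon R_j^{-4}$. By \eqref{eq:poinc},
$\nn{u_j}\le C_\varepsilon L/R_j$, and we sum over $j$.
\end{proof}

\begin{theorem}\label{thm:lin}
For every $\varepsilon\in(0,1/2]$, every $L\ge2$ and every coupling
$(\eta,\omega)$ of $\mu$ and $\nu$,
\begin{equation*}
\frac{\nn{X_\eta-X_\omega}}{\lambda L\sqrt{1+\varepsilon}}-C_\varepsilon
\le\bigl(\E W_2^2(\eta_L,\omega_L)\bigr)^{1/2}\le
\frac{\nn{X_\eta-X_\omega}}{\lambda L\sqrt{1-\varepsilon}}+C_\varepsilon,
\end{equation*}
where $C_\varepsilon$ depends neither on $L$ nor on the coupling.
\end{theorem}

\begin{proof}
Set $\rho_\eta=L^2\tilde\eta/\eta(\Lambda)$ on $\Omega_\eta$, and
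$\rho_\eta=1$ otherwise. This density has mass $L^2$ and takes its
values in $[1-\varepsilon,1+\varepsilon]$. Spreading each point over its
leaf and using Lemma~\ref{lem:leaves}, we get
\begin{equation*}
\E W_2^2(\eta_L,L^{-2}\rho_\eta)\le
\frac C{L^2}\E\Bigl[\car_{\Omega_\eta}\int_\Lambda\ell_\eta^2\dd\eta\Bigr]
+2L^2\,\Pro(\Omega_\eta^c)\le C_\varepsilon.
\end{equation*}
Outside $\Omega_\eta$, the function $\lambda\rho_\eta-\tilde\eta$ is
constant. On $\Omega_\eta$, \eqref{eq:poinc} gives
$\|\tilde\eta\|_*\le CL^2$, so that
\begin{equation*}
\|\lambda\rho_\eta-\tilde\eta\|_*=
\Bigl|\frac{\lambda L^2}{\eta(\Lambda)}-1\Bigr|\,\|\tilde\eta\|_*
\le C|\eta(\Lambda)-\lambda L^2|.
\end{equation*}
With Lemma~\ref{lem:leaves}, this yields
$\nn{\lambda\rho_\eta-X_\eta}\le C_\varepsilon L$. The same estimates
hold for $\omega$. It remains to apply \eqref{eq:loeper} to $\rho_\eta$
and $\rho_\omega$, and to use the triangle inequality together with
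$W_2(L^{-2}\rho_\eta,L^{-2}\rho_\omega)=L^{-1}W_2(\rho_\eta,\rho_\omega)$.
\end{proof}

\section{Gaussian approximation}\label{sec:gauss}

For a Poisson process, $\nn{X_\eta}^2$ is of order $L^2\log L$, since
every dyadic scale contributes an amount of order $L^2$. The next
theorem shows that the whole divergence can be reproduced by a Gaussian
field.

\begin{theorem}\label{thm:gauss}
Let $\mu$ satisfy Hypothesis~\ref{hyp}. For every $L\ge2$, one can
couple $\eta$ with a centered Gaussian vector $Z$, with values in the
range of $P_0$ and with the same covariance as $X_\eta$, in such a way
that
\begin{equation*}
\nn{X_\eta-Z}\le CL.
\end{equation*}
\end{theorem}

\begin{proof}
We work in the range of $P_0$, with the scalar product of
$L^2(\Lambda)$. Let $G$ be an independent standard Gaussian vector in
this space, and set
\begin{equation*}
a_j=(1+j)^{-3/2},\qquad G^a=\sum_{j=0}^Ja_j\Pi_jG,\qquad
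X'=X_\eta+G^a,\qquad Z'=Z+G^a.
\end{equation*}
Since $R_j\sqrt{n_j}=L$, \eqref{eq:poinc} gives
$\nn{G^a}\le CL\sum_ja_j\le CL$. By the gluing lemma, it is thus enough
to couple the laws of $X'$ and $Z'$ with $\nn{X'-Z'}\le CL$. These
vectors are centered and have the same covariance $\Sigma$, which is
invertible and at most $b\Id$, where $b=1+\|S_\mu\|_\infty$.

We first prove that
\begin{equation}\label{eq:Hj}
H_j:=H(P_jX'\,|\,P_jZ')\le Cn_j(1+j)^{-3}.
\end{equation}
Write $P_j=A+B$, where $B=P_{2j+1}$ if $2j<J$ and $B=0$ otherwise. On
the range of $A$, the covariance of $G^a$ is at least $a_{2j}^2\Id$. By
\eqref{eq:smooth} and iii),
\begin{equation*}
H(AX'\,|\,AZ')\le\frac{W_2^2(P_jX_\eta,P_jZ)}{2a_{2j}^2}
\le\frac{n_j\,\delta_\mu(R_j)^2}{2a_{2j}^2}\le Cn_j(1+j)^{-3}.
\end{equation*}
The entropy of a law relative to the Gaussian law with the same mean and
covariance is the difference of their differential entropies. Therefore
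\begin{equation*}
H_j-H(AX'\,|\,AZ')=\ent(BZ'\,|\,AZ')-\ent(BX'\,|\,AX'),
\end{equation*}
where the terms on the right are conditional differential entropies. The
first is at most $\ent(\sqrt b\,BG)$. The second is at least
$\ent(BX'\,|\,AX',X_\eta)=\ent(BG^a)$. Their difference is thus at most
\begin{equation*}
\sum_{2j<i\le J}\frac{n_i}2\log\frac b{a_i^2}\le Cn_j4^{-j}\log(2+j),
\end{equation*}
because $n_i=4^{j-i}n_j$. This proves \eqref{eq:Hj}.

Choose an orthonormal basis adapted to the ranges of
$\Pi_J,\dots,\Pi_0$, in this order, and let $\Sigma=TT^*$ be the
Cholesky factorization in this basis. Then $\|T\|\le\sqrt b$ and
$P_jT=P_jTP_j$ for all $j$. Set $\xi=T^{-1}X'$. On the range of $P_j$,
the invertible map $(P_jTP_j)^{-1}$ sends $P_jX'$ to $P_j\xi$, and it
sends $P_jZ'$ to a standard Gaussian vector. Hence the entropy of
$P_j\xi$ relative to the standard Gaussian law is $H_j$. By the chain
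rule, the conditional law of $\Pi_j\xi$ given $P_{j+1}\xi$ has, on
average, relative entropy at most $H_j$.

We now generate $\xi$ together with a vector $\xi^{\mathrm g}$, for
$j=J,\dots,0$ successively. Given the previous steps, draw
$(\Pi_j\xi,\Pi_j\xi^{\mathrm g})$ from an optimal coupling of the above
conditional law with the standard Gaussian law on the range of $\Pi_j$.
Then $\xi$ has the required law, $\xi^{\mathrm g}$ is standard Gaussian,
and \eqref{eq:tal} gives
\begin{equation*}
\E\|\Pi_j(\xi-\xi^{\mathrm g})\|_{L^2}^2\le2H_j.
\end{equation*}
Take $X'=T\xi$ and $Z'=T\xi^{\mathrm g}$. Since $P_{j+1}T\Pi_j=0$, we
may apply \eqref{eq:poinc} to each $T\Pi_j(\xi-\xi^{\mathrm g})$. We
obtain
\begin{equation*}
\nn{X'-Z'}\le C\sum_{j=0}^JR_j\sqrt{H_j}\le
CL\sum_{j\ge0}(1+j)^{-3/2}\le CL.\qedhere
\end{equation*}
\end{proof}

\section{Stationary point processes}\label{sec:main}

The seminorm $\|\cdot\|_*$ is diagonal in the cosine basis. For
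$m\in\N^2$, where $0\in\N$, let $f_m$ be the function
$\cos(\pi m_1x_1/L)\cos(\pi m_2x_2/L)$, normalized in $L^2(\Lambda)$ and
extended by zero. With $\alpha_m=\pi^2|m|^2/L^2$, we have
$\|u\|_*^2=\sum_{m\ne0}\alpha_m^{-1}(\int uf_m)^2$.

\begin{lemma}\label{lem:modes}
Let $\Phi$ be a random linear functional such that
$\E\Phi(g)^2\le b\|g\|_{L^2}^2$ for all bounded $g$ on $\Lambda$, and
set $P_0\Phi=\sum_{Q\in\D_0}|Q|^{-1}\Phi(\car_Q)\car_Q$. Then
\begin{equation*}
\biggl|\frac{\nn{P_0\Phi}}L-
\Bigl(\sum_{0<|m|\le L}\frac{\E\Phi(f_m)^2}{\pi^2|m|^2}\Bigr)^{1/2}
\biggr|\le C\sqrt b.
\end{equation*}
\end{lemma}

\begin{proof}
The coefficients of $P_0\Phi$ are the $\Phi(P_0f_m)$. The modes with
$|m|>L$ contribute to $\nn{P_0\Phi}^2$ at most
$\E\|P_0\Phi\|_{L^2}^2\le bL^2$. There are at most $CL^2$ other modes,
and for each of them the Poincar\'e inequality gives
$\E\Phi(f_m-P_0f_m)^2\le Cb\,\alpha_m$. We conclude by the triangle
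inequality.
\end{proof}

The function $p_m=(2\pi)^{-2}|\widehat{f_m}|^2$ is a probability
density. Writing $f_m$ as a combination of four exponentials, we find
\begin{equation}\label{eq:cauchy}
p_m(k)\le C\sum_{m'=(\pm m_1,\pm m_2)}c_L\Bigl(k-\frac{\pi m'}L\Bigr),
\qquad c_L(k)=\prod_{r=1}^2\frac{L}{\pi(1+L^2k_r^2)}.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\mu$ and $\nu$ satisfy Hypothesis~\ref{hyp}, with the same
intensity, and set $\varphi=(\sqrt{S_\mu}-\sqrt{S_\nu})^2$. For every
$L\ge2$, there is a coupling of $\mu$ and $\nu$ such that
\begin{equation*}
\frac{\nn{X_\eta-X_\omega}}L\le
\Bigl(\sum_{0<|m|\le L}\frac1{\pi^2|m|^2}\int p_m\varphi\Bigr)^{1/2}+C.
\end{equation*}
\end{lemma}

\begin{proof}
Take one white noise on $\R^2$. Let $\Phi_\mu(g)$ be its integral
against the real function whose Fourier transform is
$\sqrt{S_\mu}\,\widehat g$, and define $\Phi_\nu$ likewise. Then
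$P_0\Phi_\mu$ and $P_0\Phi_\nu$ are Gaussian vectors with the
covariances of $X_\eta$ and $X_\omega$. Moreover
$\E(\Phi_\mu(f_m)-\Phi_\nu(f_m))^2=\int p_m\varphi$. Apply
Lemma~\ref{lem:modes} to $\Phi_\mu-\Phi_\nu$, and glue this coupling
with those which Theorem~\ref{thm:gauss} provides for $\mu$ and for
$\nu$.
\end{proof}

We come to the finiteness criterion.

\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ satisfy Hypothesis~\ref{hyp}. If their intensities
differ, then $\T(\mu,\nu)=\infty$. If their intensities agree, the
following conditions are equivalent:
\begin{enumerate}[(a)]
\item $\T(\mu,\nu)<\infty$;
\item $\sup_{L\ge2}\T_L(\mu,\nu)<\infty$;
\item $\displaystyle\int_{|k|<1}
\bigl(\sqrt{S_\mu(k)}-\sqrt{S_\nu(k)}\bigr)^2\,\frac{\dd k}{|k|^2}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion was noted in Section~\ref{sec:wass}, and (b) implies
(a) by Lemma~\ref{lem:limit}.

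\emph{Condition (c) implies (b).} By Theorem~\ref{thm:lin}, it is enough
to bound the sum in Lemma~\ref{lem:upper}. Set
$w(k)=(L^{-2}+|k|^2)^{-1}(1+|k|^2)^{-1}$. For $m\in\Z^2$ with
$0<|m|\le L$, we have $L^2/|m|^2\le Cw$ on the square of side $\pi/L$
centered at $\pi m/L$. A translation of length at most $\pi/L$ changes
$c_L$ by a bounded factor. By \eqref{eq:cauchy}, the sum is therefore at
most a constant times
\begin{equation*}
\int w\,(c_L*\varphi)\le\int w\varphi+
\|\varphi\|_\infty\int c_L(v)\,\|w(\cdot+v)-w\|_{L^1}\dd v.
\end{equation*}
The first term is bounded uniformly in $L$ by (c). Furthermore,
\begin{equation*}
\|w(\cdot+v)-w\|_{L^1}\le C\log(2+L|v|).
\end{equation*}
To see this, integrate the two functions separately on $\{|k|\le2|v|\}$,
and use $|\nabla w(k)|\le C|k|^{-3}$ on the complement. Finally,
$\int c_L(v)\log(2+L|v|)\dd v$ is finite and independent of $L$.

\emph{Condition (a) implies (c).} Let $\beta$ be a stationary matching
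of finite cost, with marginals $\eta$ and $\omega$. The pair
$(\eta,\omega)$ is stationary, and its matrix-valued spectral measure is
positive semidefinite. The cross spectral measure thus has a density of
modulus at most $\sqrt{S_\mu S_\nu}$. Consequently the centered random
measure $\eta-\omega$ has a bounded spectral density
$\Delta\ge(\sqrt{S_\mu}-\sqrt{S_\nu})^2$.

Let $\widehat\psi$ be a smooth even function, with compact support in
$\{0<|k|<1\}$, such that $0\le\widehat\psi(k)\le|k|^{-2}$. Set
\begin{equation*}
A=\frac1{(2\pi)^2}\int\widehat\psi\,\Delta,\qquad f=\psi*(\eta-\omega).
\end{equation*}
By monotone convergence, it suffices to bound $A$ independently of
$\psi$. Below, only the constants written $C_\psi$ depend on $\psi$.

The field $f$ is smooth and stationary. Each of its partial derivatives
of positive order has second moment at most $A$, because
$|k|^2\widehat\psi^2\le\widehat\psi$ and $|k|<1$ on the support. Fix a
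smooth function $\chi$ with support in $[1/4,3/4]^2$ and integral $1$,
and set $F(x)=\chi(x/L)f(x)$. Stationarity gives
\begin{equation}\label{eq:test}
\E\bigl[\eta(F)-\omega(F)\bigr]=AL^2.
\end{equation}
Let $\mathcal N^2=\sum_{Q\in\D_0}\sup_Q|\nabla F|^2$, so that
$\|\nabla F\|_{L^2}\le2\mathcal N$. The Sobolev embedding on each square
shows that $\E\mathcal N^2\le CAL^2+C_\psi$.

We use the leaves of Section~\ref{sec:wass} with $\varepsilon=1/2$, and
write
\begin{multline*}
\eta(F)-\omega(F)=\int_\Lambda(F-P_0F)\dd(\eta-\omega)
+\int_\Lambda(X_\eta+\lambda-\tilde\eta)F\\
-\int_\Lambda(X_\omega+\lambda-\tilde\omega)F
+\int_\Lambda(\tilde\eta-\tilde\omega)F.
\end{multline*}
The first term is bounded in absolute value by
$C\mathcal N(\sum_{Q\in\D_0}(\eta(Q)+\omega(Q))^2)^{1/2}$. The function
$X_\eta+\lambda-\tilde\eta$ has zero integral, so the second term is
bounded by $2\mathcal N\|X_\eta+\lambda-\tilde\eta\|_*$, and likewise
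the third. By Lemma~\ref{lem:leaves}, the expectation of these three
terms is at most $CL(\E\mathcal N^2)^{1/2}$.

For the last term, let $\Omega=\Omega_\eta\cap\Omega_\omega$. For each
pair $(x,y)$ of $\beta$, let $\tilde x$ be uniform in the leaf of $\eta$
containing $x$ if $x\in\Lambda$, and let $\tilde x=x$ otherwise. Define
$\tilde y$ in the same way from the leaves of $\omega$. We write
$\tilde\E$ for the average over these choices. The support of $F$ is at
distance at least $L/4$ from $\Lambda^c$. Thus the two bounds in
\eqref{eq:max} give, in all cases,
\begin{equation*}
|F(\tilde x)-F(\tilde y)|\le C|\tilde x-\tilde y|
\bigl((M\car_\Lambda)(\tilde x)+(M\car_\Lambda)(\tilde y)\bigr).
\end{equation*}
Let $\mathcal C$ be the sum of $\tilde\E|\tilde x-\tilde y|^2$ over the
pairs with at least one end in $\Lambda$. By (a) and
Lemma~\ref{lem:leaves}, $\E[\car_\Omega\,\mathcal C]\le CL^2$. On
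$\Omega$ we have $\tilde\eta+\tilde\omega\le4\lambda$, and therefore
\begin{equation*}
\Bigl|\int_\Lambda(\tilde\eta-\tilde\omega)F\Bigr|
\le C\,\mathcal C^{1/2}
\Bigl(\int_\Lambda M^2(\tilde\eta+\tilde\omega)\Bigr)^{1/2}
\le C\,\mathcal C^{1/2}\mathcal N.
\end{equation*}
We always have $\tilde\eta\le2\lambda+\eta(\Lambda)/L^2$, and similarly
for $\omega$. By H\"older's inequality, the contribution of $\Omega^c$
is at most
\begin{equation*}
\Pro(\Omega^c)^{1/4}\,
\bigl(\E\|\tilde\eta-\tilde\omega\|_{L^2}^4\bigr)^{1/4}\,
\bigl(\E\|F\|_{L^2}^2\bigr)^{1/2}\le C_\psi L.
\end{equation*}
Inserting these estimates in \eqref{eq:test}, we obtain
$AL^2\le C\sqrt A\,L^2+C_\psi L$. Letting $L\to\infty$ gives $A\le C^2$,
as required.
\end{proof}

Say that $\mu$ satisfies the \emph{Dini condition}, with asymptotic
variance $\sigma_\mu^2$, if
\begin{equation*}
\int_{|k|<1}|S_\mu(k)-\sigma_\mu^2|\,\frac{\dd k}{|k|^2}<\infty.
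\end{equation*}
This is the case when $\log(2+|x|)$ is integrable against the total
variation of the covariance measure, since
$\int_{|k|<1}(1-\cos k\cdot x)|k|^{-2}\dd k\le C\log(2+|x|)$.

\begin{corollary}\label{cor:dini}
Two laws satisfying Hypothesis~\ref{hyp} and the Dini condition are at
finite Wasserstein distance if and only if they have the same intensity
and the same asymptotic variance.
\end{corollary}

\begin{proof}
Since $(\sqrt{S_\mu}-\sigma_\mu)^2\le|S_\mu-\sigma_\mu^2|$, the function
$\sqrt{S_\mu}-\sigma_\mu$ is square integrable for $|k|^{-2}\dd k$ on
the unit disc. The same holds for $\nu$. The only constant with this
property is zero.
\end{proof}

When the asymptotic variances differ, the divergence can be computed.

\begin{theorem}\label{thm:rate}
Let $\mu$ and $\nu$ satisfy Hypothesis~\ref{hyp}, with the same
intensity $\lambda$. Assume that $S_\mu$ and $S_\nu$ are continuous at
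the origin, and set $\sigma_\mu=\sqrt{S_\mu(0)}$ and
$\sigma_\nu=\sqrt{S_\nu(0)}$. Then
\begin{equation*}
\lim_{L\to\infty}\frac{\T_L(\mu,\nu)}{\log L}
=\frac{(\sigma_\mu-\sigma_\nu)^2}{2\pi\lambda^2}.
\end{equation*}
\end{theorem}

\begin{proof}
If $s$ is bounded and continuous at the origin, \eqref{eq:cauchy} shows
that
\begin{equation*}
\lim_{t\to0}\ \limsup_{L\to\infty}\ \sup_{|m|\le tL}
\Bigl|\int p_ms-s(0)\Bigr|=0.
\end{equation*}
For fixed $t\in(0,1)$, the weights $(\pi|m|)^{-2}$, $m\in\N^2$, have sum
$(2\pi)^{-1}\log L+O(1)$ over $0<|m|\le tL$, and bounded sum over
$tL<|m|\le L$. Hence the sum in Lemma~\ref{lem:upper} is
\begin{equation}\label{eq:asym}
\frac{(\sigma_\mu-\sigma_\nu)^2}{2\pi}\log L+o(\log L).
\end{equation}
In the other direction, $\eta(f_m)$ and $\omega(f_m)$ are centered for
$m\ne0$. Every coupling therefore satisfies
\begin{equation*}
\E\bigl(\eta(f_m)-\omega(f_m)\bigr)^2\ge
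\biggl(\Bigl(\int p_mS_\mu\Bigr)^{1/2}-\Bigl(\int p_mS_\nu\Bigr)^{1/2}
\biggr)^2.
\end{equation*}
By Lemma~\ref{lem:modes} with $\Phi=\eta-\omega$, the quantity
$L^{-2}\nn{X_\eta-X_\omega}^2$ is then bounded below by \eqref{eq:asym},
uniformly over couplings. Its infimum is thus given by \eqref{eq:asym}.
Apply Theorem~\ref{thm:lin}, let $L\to\infty$, and then let
$\varepsilon\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

In the first two examples, we derive iii) from an approximate Gaussian
integration by parts. This is a form of Stein's method; see \cite{LNP}
for its relations with \eqref{eq:tal}. Let $I\subset\Z^2$ be finite, let
$N=(N_i)_{i\in I}$, and let $G$ be a standard Gaussian vector in $\R^I$.
For $v\ge1$, let $\mathcal H_v$ be the set of functions
$h(n)=\E g(n+vG)$, where $g$ is measurable and $|g|\le1$. Such functions
satisfy $|\partial_i\partial_lh|\le2v^{-2}$. In this section,
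$\|\cdot\|_q$ is the norm of $L^q(\Pro)$.

\begin{lemma}\label{lem:stein}
Let $\mu$ have a bounded structure factor. Assume that, for all
$R,v\ge1$, all finite $I$, all $o\in I$ and all $h\in\mathcal H_v$,
\begin{equation}\label{eq:stein}
\Bigl|\Cov\bigl(N_o,h(N)\bigr)-
\sum_{i\in I}\Cov(N_o,N_i)\,\E\,\partial_ih(N)\Bigr|\le\frac{CR^2}{v^2}.
\end{equation}
Then $\delta_\mu(R)\le CR^{-1/9}$.
\end{lemma}

\begin{proof}
Let $a=R^{-1/9}$, let $\Sigma$ be the covariance of $V=V_I$, and set
$U=V+aG$ with $G$ independent of $V$. The covariance of $U$ is
$\Sigma_a=\Sigma+a^2\Id$. If $p$ is the density of $U$, its score is
$s=-\nabla\log p(U)=\E[G\,|\,U]/a$. Set
\begin{equation*}
\zeta=U-\Sigma_as=\E\bigl[V-a^{-1}\Sigma G\,\big|\,U\bigr].
\end{equation*}
Testing $\zeta_o$ against bounded functions of $U$ and using
\eqref{eq:stein} with $v=aR$, we get $\|\zeta_o\|_1\le C/(a^2R)$. By
Jensen's inequality, $\|\zeta_o\|_2\le C/a$ and $\|s_o\|_4\le C/a$.
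Moreover $\E[\zeta U^*]=\Sigma-\Sigma=0$.

Apply \eqref{eq:tal} to $\Sigma_a^{-1/2}U$. If $U^{\mathrm g}$ is
centered Gaussian with covariance $\Sigma_a$, we obtain
\begin{align*}
W_2^2(U,U^{\mathrm g})&\le C\,\E[\zeta\cdot\Sigma_a^{-1}\zeta]
=-C\,\E[\zeta\cdot s]\\
&\le C\sum_{o\in I}\|\zeta_o\|_1^{1/2}\|\zeta_o\|_2^{1/2}\|s_o\|_4
\le CR^{-1/2}a^{-5/2}\operatorname{Card}I.
\end{align*}
The last bound equals $Ca^2\operatorname{Card}I$. Removing the noise
$aG$ on both sides changes $W_2$ by at most
$2a(\operatorname{Card}I)^{1/2}$.
\end{proof}

\subsection{Determinantal processes}

Consider a stationary determinantal process of intensity $\lambda>0$,
whose kernel $K(x,y)$ is continuous, Hermitian, and defines an operator
$0\le K\le\Id$. Then $\int|K(0,x)|^2\dd x\le\lambda$ and
\begin{equation*}
S_\mu(k)=\lambda-\int|K(0,x)|^2\cos(k\cdot x)\dd x.
\end{equation*}

\begin{theorem}\label{thm:dpp}
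Every such determinantal process satisfies Hypothesis~\ref{hyp} and has
a continuous structure factor.
\end{theorem}

\begin{proof}
The formula above gives i) and the continuity. From now on, $K$ denotes
the compression of the operator to $L^2(\bigcup_{i\in I}Q_i)$, which is
of trace class, and $\chi_i$ denotes multiplication by $\car_{Q_i}$. We
use the following description from \cite{HKPV}. Retain each
eigenfunction of $K$ independently, with probability equal to its
eigenvalue. Let $q$ be the number of retained functions and $\Psi$ their
normalized Slater determinant. Conditionally on this choice, the process
in $\bigcup_iQ_i$ consists of $q$ points with joint density $|\Psi|^2$.
For a single square, this shows that $N_0$ is a sum of independent
Bernoulli variables, whence ii). It remains to prove \eqref{eq:stein}.

For a bounded operator $A$, expansion in principal minors gives
\begin{equation}\label{eq:fock}
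\E\bigl\langle\Psi,(\Id+A)^{\otimes q}\Psi\bigr\rangle=\det(\Id+AK).
\end{equation}
For $n\in\N^I$, let $\car_n(x_2,\dots,x_q)$ be the indicator that
exactly $n_i$ of the points $x_2,\dots,x_q$ lie in $Q_i$, for each $i$.
Define a positive trace class operator $M_n$ by
\begin{equation*}
\tr(AM_n)=\E\bigl[q\,\langle\Psi,(A\otimes\car_n)\Psi\rangle\bigr].
\end{equation*}
If $(e_i)$ is the canonical basis of $\R^I$, then
$\tr(\chi_oM_n)=\E[N_o;\,N-e_o=n]$. Let $t=\sum_it_i\chi_i$ with
$t_i\in(-1,0]$, and let $h_t(n)=\prod_i(1+t_i)^{n_i}$. By
\eqref{eq:fock}, $\E h_t(N)=\det(\Id+tK)$. Differentiating
\eqref{eq:fock} at $A=t$ yields
\begin{equation}\label{eq:Mn}
\sum_nh_t(n)M_n=\E h_t(N)\;K(\Id+tK)^{-1}.
\end{equation}
In particular $\sum_nM_n=K$.

Write $D_ih(n)=h(n+e_i)-h(n)$, so that $D_ih_t=t_ih_t$. Set
\begin{equation*}
m=\tr(\chi_oK)=\lambda R^2,\qquad b_i=\tr(\chi_oK\chi_iK),\qquad
\Theta^n_{il}=\tr(\chi_oK\chi_iM_n\chi_lK\chi_o).
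\end{equation*}
Insert in \eqref{eq:Mn} the identity
\begin{equation*}
K(\Id+tK)^{-1}=K-KtK+Kt\,\bigl[K(\Id+tK)^{-1}\bigr]\,tK,
\end{equation*}
use \eqref{eq:Mn} again for the bracket, and take the trace against
$\chi_o$. For $h=h_t$, this gives
\begin{multline}\label{eq:ibp}
\E\bigl[N_o\,h(N-e_o)\bigr]=m\,\E h(N)-\sum_ib_i\,\E D_ih(N)\\
+\sum_n\sum_{i,l}\Theta^n_{il}\,D_iD_lh(n).
\end{multline}
Each matrix $\Theta^n$ is positive semidefinite, because $M_n\ge0$.
Also $b_i\ge0$ and, since $0\le K\le\Id$,
\begin{equation}\label{eq:trace}
\sum_n\tr\Theta^n=\sum_i\tr(\chi_oK\chi_iK\chi_iK\chi_o)
\le\sum_ib_i\le m.
\end{equation}
Both sides of \eqref{eq:ibp} are thus integrals of $h$ against finite
signed measures on $\N^I$. These measures have the same generating
function, so \eqref{eq:ibp} holds for every bounded $h$.

Now let $h\in\mathcal H_v$, and set $Y_i=\exp(G_i/v-1/(2v^2))-1$. The
$Y_i$ are independent and centered, with variance at most $2v^{-2}$.
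Hence the matrix $(\E[g(n+vG)Y_iY_l])_{i,l}$ has operator norm at most
$2v^{-2}$. By the Gaussian shift formula, it agrees off the diagonal
with $(D_iD_lh(n))_{i,l}$, whose diagonal entries are at most $2v^{-2}$
in absolute value. The latter matrix thus has operator norm at most
$6v^{-2}$. By \eqref{eq:trace}, the last term of \eqref{eq:ibp} is at
most $6mv^{-2}$ in absolute value. Applying this to $h(\cdot+e_o)$, we
find
\begin{equation*}
\Bigl|\Cov\bigl(N_o,h(N)\bigr)-m\,\E D_oh(N)
+\sum_ib_i\,\E D_ih(N+e_o)\Bigr|\le6mv^{-2}.
\end{equation*}
Here $D_oh(N)$ and $D_ih(N+e_o)$ differ from $\partial_oh(N)$ and
$\partial_ih(N)$ by at most $Cv^{-2}$. Since
$\Cov(N_o,N_i)=m\car_{\{i=o\}}-b_i$ and $\sum_ib_i\le m$, we obtain
\eqref{eq:stein}.
\end{proof}

Such a process has $S_\mu(0)<\lambda$, so it is never at finite distance
from a Poisson process. Theorem~\ref{thm:rate} gives the rate of
divergence.

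\subsection{Poisson cluster processes}

Let $\mathcal K$ be a random finite configuration, not almost surely
empty, with $|\mathcal K|$ points. Replace each point $x$ of a Poisson
process of intensity $\kappa>0$ by an independent copy of $\mathcal K$
translated by $x$. The resulting process has
\begin{equation*}
S_\mu(k)=\kappa\,\E\Bigl|\sum_{y\in\mathcal K}e^{ik\cdot y}\Bigr|^2.
\end{equation*}

\begin{theorem}\label{thm:cluster}
If $\E|\mathcal K|^4<\infty$, the cluster process satisfies
Hypothesis~\ref{hyp} and has a continuous structure factor.
\end{theorem}

\begin{proof}
Part i) and the continuity follow from the formula. Let $c_i(x)$ be the
number of points of $\mathcal K+x$ in $Q_i$. The cumulant of order $r$
of $N_0$ is $\kappa\int\E c_0(x)^r\dd x\le\kappa R^2\E|\mathcal K|^r$,
whence ii). With $\mathcal K$ independent of $N$, the Mecke formula
gives
\begin{align*}
\Cov\bigl(N_o,h(N)\bigr)&=
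\kappa\int\E\bigl[c_o(x)\bigl(h(N+c(x))-h(N)\bigr)\bigr]\dd x,\\
\Cov(N_o,N_i)&=\kappa\int\E\bigl[c_o(x)c_i(x)\bigr]\dd x.
\end{align*}
Since $\sum_ic_i(x)\le|\mathcal K|$, Taylor's formula bounds the left
side of \eqref{eq:stein} by $\kappa R^2v^{-2}\E|\mathcal K|^3$.
\end{proof}

The Poisson process is the case $\mathcal K=\{0\}$. The Ginibre process
is determinantal, has Gaussian decay of correlations, and has asymptotic
variance zero. Corollary~\ref{cor:dini} therefore yields a normal form.

\begin{corollary}
Let $\mu$ satisfy Hypothesis~\ref{hyp} and the Dini condition, with
$\sigma_\mu^2\le\lambda$. Then $\mu$ is at finite Wasserstein distance
from the independent superposition of a Poisson process of intensity
$\sigma_\mu^2$ and a Ginibre process of intensity
$\lambda-\sigma_\mu^2$.
\end{corollary}

\begin{rem}
Without the Dini condition, the intensity and $S(0)$ do not decide
finiteness. Take $\mathcal K=\{0,y\}$ with $y$ rotation invariant, so
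that $\lambda=2\kappa$ and $S(0)=4\kappa$ whatever the law of $|y|$.
Compare this process with the one in which $|y|=1$. The quantity
$1-\E\cos(k\cdot y)$ is comparable to $\E\min(1,|k|^2|y|^2)$. By
Theorem~\ref{thm:main}, the distance is thus finite if and only if
\begin{equation*}
\int_1^\infty\Pro(|y|>r)^2\,\frac{\dd r}r<\infty.
\end{equation*}
\end{rem}

\begin{rem}
Part iii) of the hypothesis cannot be dropped. Consider the equal
mixture of a Ginibre process and of the process of pairs with $|y|=1$,
both of intensity $\lambda$. It satisfies i), ii) and the Dini
condition, with asymptotic variance $\lambda$. Suppose that it could be
matched to a Poisson process at finite cost. Condition the matching on
the invariant event which identifies the Ginibre component. By
ergodicity, the other marginal remains Poisson, and this contradicts
Corollary~\ref{cor:dini}.
\end{rem}

\subsection{Functions of independent variables}

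Let $\xi=(\xi_z)_{z\in\Z^2}$ be independent and identically distributed.
Let $\eta$ be a function of $\xi$ which commutes with the translations
of $\Z^2$. Let $\eta^z$ be the configuration obtained when $\xi_z$ is
replaced by an independent copy. With $B_z=z+[0,1)^2$, set
\begin{equation*}
\iota(z)=\bigl\|\,|\eta-\eta^z|(B_0)\,\bigr\|_4,
\end{equation*}
where $|\eta-\eta^z|$ is the total variation measure.

\begin{theorem}\label{thm:iid}
Assume that the law of $\eta$ is invariant under all translations, that
$0<\|\eta(B_0)\|_4<\infty$, and that
$\sum_z(1+|z|)^\alpha\iota(z)<\infty$ for some $\alpha\in(0,1]$. Then
this law satisfies Hypothesis~\ref{hyp} and the Dini condition, and it
has a continuous structure factor.
\end{theorem}

\begin{proof}
Reveal the variables $\xi_z$ one at a time, in any order. The increment
at $z$ of the martingale associated with $\eta(g)$ has $L^4$ norm at
most
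\begin{equation}\label{eq:incr}
\sum_y\iota(z-y)\sup_{B_y}|g|.
\end{equation}
Hence, if $g$ and $g'$ are supported in $B_z$ and $B_0$,
\begin{equation*}
|\Cov(\eta(g),\eta(g'))|\le\theta(z)\sup|g|\sup|g'|,\qquad
\theta(z)=\sum_u\iota(u)\iota(u-z),
\end{equation*}
and $\sum_z(1+|z|)^\alpha\theta(z)<\infty$. Let $s_k(z)$ be this
covariance when $g$ and $g'$ are the restrictions of $e^{ik\cdot x}$.
The Fej\'er means of the spectral measure of $\eta$ are
$R^{-2}\Var\eta(e^{ik\cdot x}\car_{[0,R)^2})$. Along integer $R$, they
converge uniformly in $k$ to $\sum_zs_k(z)$. This bounded continuous
function is therefore the structure factor. The same covariance bound
gives $|s_k(z)-s_0(z)|\le C\theta(z)\min(1,|k|(1+|z|))$. Thus
$|S_\mu(k)-S_\mu(0)|\le C|k|^\alpha$, which implies the Dini condition.

Let $B$ be a square of side $r\ge1$, and let $A\subset\Z^2$ be finite.
Reveal first the variables indexed by $A$. Burkholder's inequality,
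\eqref{eq:incr} and the summability of $\iota$ give
\begin{equation*}
\bigl\|\eta(B)-\E[\eta(B)\,|\,\xi_A]\bigr\|_4^2\le
C\sum_{z\notin A}\ \sum_{y:\,B_y\cap B\ne\emptyset}\iota(z-y).
\end{equation*}
For $A=\emptyset$, the right side is at most $Cr^2$, which is ii). For
$A=B\cap\Z^2$, it is at most
$Cr\sum_u\iota(u)\min(r,1+|u|)\le Cr^{2-\alpha}$.

For large $R$, divide each $Q_i$ into $q^2$ half-open squares $B$ of
side $r=R/q$, with $q=\lceil R^{\alpha/8}\rceil$, and set
\begin{equation*}
V_i'=\frac1R\sum_{B\subset Q_i}
\bigl(\E[\eta(B)\,|\,\xi_{B\cap\Z^2}]-\lambda r^2\bigr).
\end{equation*}
Then $\|V_i-V_i'\|_2\le Cqr^{-\alpha/2}\le CR^{-\alpha/16}$. All the
summands, for all $i$, are independent and centered. After division by
$R$, their fourth moments are at most $Cq^{-4}$. Skorokhod's embedding
represents $V_i'$ as a Brownian motion at a stopping time $\tau$ with
$\Var\tau\le Cq^{-2}$. The mean square difference with the same motion
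at time $\E\tau$ is $\E|\tau-\E\tau|\le C/q$. There is consequently a
centered Gaussian vector $Z$, with independent coordinates, such that
\begin{equation*}
W_2(V_I,Z)\le CR^{-\alpha/16}(\operatorname{Card}I)^{1/2}.
\end{equation*}
Replacing two laws by the Gaussian laws with the same means and
covariances does not increase $W_2$ \cite{Gel}. Thus
$W_2(V_I^{\mathrm g},Z)$ obeys the same bound, and iii) follows from the
triangle inequality.
\end{proof}

For instance, $\xi_z$ may be the part of a marked Poisson process lying
in $B_z$. The theorem then applies to every translation equivariant
thinning rule of bounded range with positive intensity, and in
particular to the Mat\'ern hard-core processes of types I and II.

\end{document}
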